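# Sales Volumes and the Limits of Bundling with One-Dimensional Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** With monotone values and single-peaked profits, Ghili showed that sales volumes determine, up to ties, whether pure bundling is optimal. I ask what they determine when it is not, assuming zero costs. Let $\beta$ be the largest stand-alone sales volume of any bundle, and $\alpha$ the smallest sales volume of any upgrade to the grand bundle. These two numbers and the demand curve for the grand bundle confine optimal profit and consumer surplus to a triangle. If that curve is regular and its monopoly quantity lies strictly between $\alpha$ and $\beta<1$, every interior point of the triangle occurs. No mechanism beats pure bundling by a factor above $1+\ln(\beta/\alpha)$, or above $1+\beta-\alpha$ when stand-alone and upgrade profits are concave in quantity. Both factors are sharp. In the concave case, the supremum of profit over all markets with a given regular demand curve equals the revenue of a two-buyer second-price auction for the grand bundle.

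## 1 Introduction

This paper asks what sales volumes reveal about a multi-product monopoly in which pure bundling is not optimal. Ghili (2021) studies consumers who differ in one dimension and have non-additive values. Under monotonicity and single-peaked profits he shows that, ties aside, the seller should offer only the grand bundle exactly when it outsells every smaller bundle, each being sold alone. A failure of this test says that some other menu is better. It does not say by how much, or at whose expense.

I answer both questions for zero costs, allowing lotteries and non-nested menus. Two volumes matter: the volume $\beta$ of the best-selling bundle, and the volume $\alpha$ of the worst-selling upgrade to the grand bundle. Profit is at least that of pure bundling. Consumer surplus is at least what selling $\alpha$ units of the grand bundle would leave. Total surplus is at most what selling $\beta$ units would create. Theorem 1 shows that, up to boundary points, *nothing else* follows from these two volumes and the demand curve, provided the curve is regular and its monopoly quantity $q^*$ satisfies $0<\alpha<q^*<\beta<1$. In particular, an arbitrarily narrow failure of the test can let the seller take almost all consumer surplus.

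This instability disappears when stand-alone and upgrade profits are concave in quantity. Theorem 2 shows that the proportional gain over pure bundling is then at most $\beta-\alpha$, whatever the number of products. It also gives the exact profit ceiling for each regular demand curve. If the volumes are left unrestricted, the best division of a product into versions is worth, in the limit, exactly one more buyer.

Section 2 describes earlier work, Section 3 states the two theorems, and Section 4 proves them. Section 5 discusses the assumptions, the number of products, and auctions. Section 6 concludes.

## 2 Related Literature

Work on non-additive values has concentrated on conditions under which a particular menu is optimal. Deneckere and McAfee (1996) and McAfee (2007) do this for damaged goods, and Haghpanah and Hartline (2021) and Ghili (2021) for pure bundling. Yang (2023) extends the sales-volume approach to lotteries and to nested menus, under a nesting condition. Yang (2026) identifies optimal menus from the levels and elasticities of demand curves. My bounds require no condition that makes the optimal mechanism tractable. The proofs use marginal revenue as in Myerson (1981) and Yang (2023), and treat a product line as a stack of upgrades as in Johnson and Myatt (2003).

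The triangle is modeled on that of Bergemann, Brooks and Morris (2015), who divide *consumers* into segments. Here the *product* is divided and all consumers face one menu. Exchanging the price and quantity axes turns a stack of upgrades into a segmentation, and the flat profit curves in Lemma 4 adapt their extremal markets in this way. Munagala, Shen and Xu (2024) study segmentation with prices restricted to an interval, and Thereze and Vaidya (2026) bound consumer surplus using observed segment prices. Malueg and Snyder (2006) bound the profit ratio from segmentation by the number of segments. Bergemann, Castro and Weintraub (2022) bound it by two for concave profits on a common support. These results do not imply mine. Bundles need not form a stack, and in the stacks I construct every bundle and every upgrade to the grand bundle must have single-peaked profit.

Proposition 2 builds on Bulow and Klemperer (1996). The closest recent result is by Huang (2026): for one additive buyer with independent regular item values, no mechanism beats a two-buyer auction for the grand bundle. His proof also uses the standard tangent-line inequality behind (5) below. Proposition 2 concerns non-additive, comonotone values and any number of buyers, and it is tight for each regular demand curve.

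## 3 Main Results

### 3.1 Setup and Notations

A monopolist produces $n$ products at no cost. Bundles are subsets $b$ of the grand bundle $\bar b$, and $b^C=\bar b\setminus b$. A consumer is identified by her rank $q$, the share of consumers with a higher type, so $q$ is uniform on $[0,1]$. Her value $v_b(q)$ is Lipschitz in $q$ and nondecreasing in $b$, with $v_\emptyset=0$. I call the collection $(v_b)$ a *market* and $v=v_{\bar b}\not\equiv0$ its *demand curve*. Define

$$R_b(q)=q\,v_b(q),\qquad R(q)=q\,v(q).$$

For monotone values, $R_b(q)$ is the profit from selling $q$ units of $b$ alone. Similarly, $R(q)-R_b(q)$ is the profit from selling $q$ units of the upgrade $b^C$ when everyone owns $b$.

A *mechanism* measurably assigns to each rank a lottery $(x_b(q))_b$ and a payment $p(q)$, subject to incentive compatibility and individual rationality. Write $U(q)=\sum_b x_b(q)v_b(q)-p(q)$. The *outcome* of the mechanism is the pair of profit and consumer surplus,

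$$(\pi,S)=\Big(\int_0^1p,\ \int_0^1U\Big).$$

A mechanism is *optimal* if it maximizes $\pi$.

### 3.2 Assumptions and Characterization

Call a nonnegative Lipschitz function $g$ *single-peaked at* $s\in(0,1]$ if $g'>0$ almost everywhere on $(0,s)$ and $g'<0$ almost everywhere on $\{q>s:g(q)>0\}$.

**Assumption 1 (Monotonicity).** Each $v_b$ and each $v-v_b$ is nonincreasing in $q$, and strictly decreasing where positive.

**Assumption 2 (Quasi-concavity).** Each $R_b$ and each $R-R_b$ is single-peaked or identically zero.

The peaks of $R_b$ and $R-R_b$ are Ghili's sales volumes $D^*(b)$ and $D^*(b^C|b)$. Omitting curves that are identically zero, let

$$\alpha=\min_b D^*(b^C|b),\qquad q^*=D^*(\bar b),\qquad \beta=\max_b D^*(b).$$

Taking $b=\emptyset$ and $b=\bar b$ shows that $\alpha\le q^*\le\beta$. I call $(v,\alpha,\beta)$ the *data* of the market. Pure bundling earns $\pi_0=R(q^*)$.

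**Definition 1.** A demand curve is *regular* if $R$ is twice continuously differentiable on $[0,1]$, $R''<0$, and $R'(1)<0$.

**Theorem 1.** *Let*

$$\underline S=\int_0^\alpha\big(v(q)-v(\alpha)\big)dq,\qquad \overline W=\int_0^\beta v(q)\,dq,$$

$$\Delta=\{(\pi,S):\ \pi\ge\pi_0,\ \ S\ge\underline S,\ \ \pi+S\le\overline W\}.$$

*(i) Under Assumptions 1 and 2, the outcome of every optimal mechanism lies in $\Delta$.*

*(ii) Let $v$ be regular and $0<\alpha<q^*<\beta<1$. For each interior point of $\Delta$, there is a market with finitely many products that satisfies Assumptions 1 and 2, has data $(v,\alpha,\beta)$, and has that point as its unique optimal outcome.*

Part (i) recovers the sufficiency half of Ghili's theorem in this setting. If $D^*(b)<q^*$, then $R-R_b$ is strictly increasing on $(D^*(b),q^*)$, so it peaks no earlier than $q^*$. When this holds for all smaller bundles, $\alpha=\beta=q^*$ and $\Delta$ shrinks to the pure bundling outcome.

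The second theorem uses a stronger assumption.

**Assumption 3 (Concavity).** Each $R_b$ and each $R-R_b$ is concave on $[0,1]$.

**Theorem 2.** *(i) Under Assumptions 1–3, every mechanism earns at most $(1+\beta-\alpha)\pi_0$. The factor cannot be lowered for any $0<\alpha<\beta<1$.*

*(ii) Let $v$ be regular and $0<\alpha<q^*<\beta<1$. The supremum of profit over all markets that satisfy Assumptions 1–3 and have data $(v,\alpha,\beta)$ is*

$$\overline\pi=R(\alpha)+\int_\alpha^\beta\min\big\{R'(\alpha),\ R(q)+(1-q)R'(q),\ R'(q)-R'(\beta)\big\}\,dq .$$

## 4 Proofs of Theorems 1 and 2

I begin with two lemmas that hold under Assumptions 1 and 2. For a given mechanism, let $m(q)=\sum_b x_b(q)R_b'(q)$.

**Lemma 1.** *The functions $U$ and $v-U$ are Lipschitz and nonincreasing, and $U'=\sum_b x_bv_b'$ almost everywhere. For $s\le t$,*

$$\int_s^t p=\int_s^t m+sU(s)-tU(t).\tag{1}$$

**Proof of Lemma 1.** By incentive compatibility,

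$$U(q)=\max_r\Big[\sum_b x_b(r)v_b(q)-p(r)\Big].$$

So $U$ is a maximum, and $v-U$ a minimum, of nonincreasing functions with a common Lipschitz constant. The function indexed by $r=q$ touches $U$ from below at $q$. This gives the derivative formula at interior points where $U$ and all $v_b$ are differentiable. Hence $(qU)'=m-p$ almost everywhere, and (1) follows. **Q.E.D.**

Almost everywhere, $R_b'\le R'$ on $(0,\alpha)$ and $R_b'\le0$ on $(\beta,1)$. Since $U(1)\ge0$, every mechanism satisfies

$$\pi\le\int_0^1 m\le R(\alpha)+\int_\alpha^\beta\max_b R_b'(q)\,dq.\tag{2}$$

**Lemma 2.** *In an optimal mechanism, almost every $q>\beta$ receives value zero, and almost every $q<\alpha$ receives only bundles with $v_b\equiv v$.*

**Proof of Lemma 2.** First, exclude all ranks above $\beta$ and raise every other payment by $U(\beta)$. This is a mechanism because $U$ is nonincreasing. By (1), profit changes by

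$$\beta U(\beta)-\int_\beta^1p=U(1)-\int_\beta^1m.$$

For almost every $q>\beta$ we have $R_b'(q)\le0$, strictly if $v_b(q)>0$. Optimality gives the first claim.

Second, return to the original mechanism and give all ranks below $\alpha$ the grand bundle at the price $v(\alpha)-U(\alpha)$. Because $v-U$ is nonincreasing, this option yields at least $U(q)$ for $q<\alpha$ and at most $U(q)$ for $q\ge\alpha$. So this too is a mechanism. By (1), profit changes by $\int_0^\alpha(R'-m)$. Unless $v_b\equiv v$, we have $R'-R_b'>0$ almost everywhere on $(0,\alpha)$. Optimality gives the second claim. **Q.E.D.**

**Proof of Theorem 1(i).** Pure bundling is feasible, so $\pi\ge\pi_0$. Total surplus is the value delivered, which is at most $\overline W$ by Lemma 2. Lemmas 1 and 2 give $U'=v'$ almost everywhere on $(0,\alpha)$. Thus $U(q)\ge v(q)-v(\alpha)$ there, and $S\ge\underline S$. **Q.E.D.**

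The converse uses markets that consist of a base product and successive add-ons.

**Definition 2.** A *ladder* is a list of *layers* $L_0,\dots,L_K$ that sum to $R$, with each $L_j(q)/q$ Lipschitz, nonnegative and nonincreasing. Its *tiers* are $G_k=\sum_{j\ge k}L_j$, so that $G_0=R$ and $G_{K+1}=0$. The ladder defines a market with products $0,\dots,K$, in which $R_b=G_k$ for the least $k\le K+1$ with $\{k,\dots,K\}\subseteq b$.

Product $K$ is the base, and product $j$ is useless without products $j+1,\dots,K$.

Given cutoffs $0<\sigma_0\le\dots\le\sigma_K$, *cutoff pricing* offers tier $k$ at the price $\sum_{j\ge k}L_j(\sigma_j)/\sigma_j$. It is optimal for rank $q$ to buy exactly the layers with $\sigma_j\ge q$, and these form a tier. Therefore

$$\pi=\sum_jL_j(\sigma_j)=R(\sigma_0)+\sum_{k=1}^K\int_{\sigma_{k-1}}^{\sigma_k}G_k',\qquad \pi+S=\sum_j\int_0^{\sigma_j}\frac{L_j(q)}{q}\,dq.\tag{3}$$

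For fixed cutoffs, this outcome is linear in the ladder.

**Lemma 3.** *If each $L_j$ is single-peaked at $\sigma_j$, then (3) is the unique optimal outcome.*

**Proof of Lemma 3.** In any mechanism, let $y_j(q)$ be the probability that rank $q$ receives all of $j,\dots,K$. Then $m=\sum_jy_jL_j'$, so (1) gives $\pi\le\sum_jL_j(\sigma_j)$. Equality requires, almost everywhere, $y_j=1$ below $\sigma_j$ and $y_jL_j=0$ above it. This also determines total surplus. **Q.E.D.**

**Remark 1.** If $g$ is concave and $g(0)=0$, then $g(q)/q$ is nonincreasing, and strictly so if $g$ is strictly concave. For $s\in(0,1)$, the function

$$T_s(q)=\frac{q(1-q)}{s^2+(1-2s)q}$$

vanishes at $0$ and $1$, peaks at $s$, and has $T_s''=-2s^2(1-s)^2/(s^2+(1-2s)q)^3<0$.

Now fix a regular $v$ and $0<\alpha<q^*<\beta<1$. Choose a grid $\alpha=\sigma_0<\dots<\sigma_K=\beta$ that contains $q^*$ and satisfies

$$R'(\sigma_j)<v(\sigma_{j+1})\quad\text{for all }j<K.\tag{4}$$

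Since $v>R'$ on $[\alpha,\beta]$, every sufficiently fine grid satisfies (4). Call a ladder *adapted* if:

- (a) each $L_j$ is nondecreasing on $[0,\sigma_j]$ and nonincreasing on $[\sigma_j,1]$;
- (b) for $1\le k\le K$, the tier $G_k$ is concave on $[\alpha,1]$ and $R-G_k$ is concave on $[\alpha,\sigma_k]$.

Unlike quasi-concavity, these properties survive convex combinations.

**Lemma 4.** *There are three adapted ladders whose outcomes (3) converge, as the mesh of the grid tends to zero, to the three vertices*

$$(\overline W-\underline S,\ \underline S),\qquad(\pi_0,\ \overline W-\pi_0),\qquad(\pi_0,\ \underline S)$$

*of $\Delta$. In the first ladder, each $L_j$ has a constant positive slope on $(\alpha,\sigma_j)$.*

**Proof of Lemma 4.** *First ladder.* For $0\le k\le K$, set

$$G_k(q)=\begin{cases}R(q)\,v(\sigma_k)/v(\alpha),&q\le\alpha,\\ \min\{R(q),\ q\,v(\sigma_k)\},&q\ge\alpha.\end{cases}$$

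Let $d_j=v(\sigma_j)-v(\sigma_{j+1})$ for $j<K$, and $d_K=v(\beta)$. These numbers are positive and sum to $v(\alpha)$.

The value $L_j(q)/q$ equals $d_jv(q)/v(\alpha)$ on $[0,\alpha]$ and $d_j$ on $[\alpha,\sigma_j]$. Beyond $\sigma_j$ it equals $(v(q)-v(\sigma_{j+1}))^+$ if $j<K$, and $v(q)$ if $j=K$. So this is a ladder. Property (a) follows from (4) and $\alpha<q^*<\beta$. For (b), $G_k$ is a minimum of concave functions on $[\alpha,1]$, and $R-G_k=R-qv(\sigma_k)$ on $[\alpha,\sigma_k]$.

Layer $j$ sells at the price $d_j$, so consumer surplus is exactly $\underline S$. Profit is

$$R(\alpha)+\sum_{k=1}^K(\sigma_k-\sigma_{k-1})v(\sigma_k)\ \longrightarrow\ R(\alpha)+\int_\alpha^\beta v=\overline W-\underline S.$$

*Second ladder.* With $s_k=\max\{\sigma_k,q^*\}$, set

$$G_k(q)=\begin{cases}R(q)\,R(s_k)/\pi_0,&q\le q^*,\\ \min\{R(q),\ R(s_k)\},&q\ge q^*.\end{cases}$$

Layers with $\sigma_j<q^*$ vanish. Every other layer is a positive multiple of $R$ on $[0,q^*]$, is constant on $[q^*,\sigma_j]$, and is nonnegative and nonincreasing afterwards. So this is a ladder satisfying (a).

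The slope of $G_k$ falls to zero at $q^*$, stays at zero until $s_k$, and then equals $R'$. Thus $G_k$ is concave. If $\sigma_k\le q^*$, then $R-G_k=0$. Otherwise $R-G_k$ consists on $[0,\sigma_k]$ of two concave pieces that meet at $q^*$ with slope zero. This proves (b).

Profit is $\sum_jL_j(\sigma_j)=\sum_jL_j(q^*)=\pi_0$. Ranks $q\le q^*$ receive value $v(q)$. A rank $q>q^*$ in $(\sigma_{k-1},\sigma_k]$ receives $R(\sigma_k)/q$. Total surplus therefore converges to $\overline W$.

*Third ladder.* For $t\in[\alpha,q^*]$, define

$$Z_t(q)=\begin{cases}\int_0^q\big(R'(r)-R'(t)\big)^+dr,&q\le q^*,\\ Z_t(q^*)\,R(q)/\pi_0,&q\ge q^*.\end{cases}$$

Note that $Z_{q^*}=R$. Let $L_0=Z_\alpha$, let $L_j=Z_{\sigma_j}-Z_{\sigma_{j-1}}$ when $\alpha<\sigma_j\le q^*$, and let the remaining layers vanish.

On $[0,q^*]$, the slope of each nonzero layer is nonnegative, nonincreasing, and zero from $\sigma_j$ on. On $[q^*,1]$, the layer is a nonnegative multiple of $R$. All layers are therefore concave and nonnegative, and (a) and (b) hold.

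Profit is again $\sum_jL_j(q^*)=\pi_0$. Layer $0$ has value $v-R'(\alpha)$ on $[0,\alpha]$ and leaves consumers $\underline S$. Any other nonzero layer has the constant value $e_j=R'(\sigma_{j-1})-R'(\sigma_j)$ on $[0,\sigma_{j-1}]$. It creates surplus at most $\sigma_je_j$ and earns at least $\sigma_{j-1}e_j$. Together these layers leave consumers at most $R'(\alpha)$ times the mesh. **Q.E.D.**

A small perturbation makes the assumptions hold strictly. Let $T=\delta T_\alpha$, with $\delta>0$ so small that $(R-T)''<0$ and $R-T$ peaks inside $(\alpha,\beta)$. Define the ladder $P$ by $P_j=T/K$ for $j<K$ and $P_K=R-T$.

**Lemma 5.** *Fix the grid and $\lambda>0$. The following holds for all sufficiently small $\epsilon>0$. Let $\tilde L$ be any convex combination of the three ladders with weight at least $\lambda$ on the first. Then $L=(1-\epsilon)\tilde L+\epsilon P$ satisfies Assumptions 1 and 2, has data $(v,\alpha,\beta)$, and has each $L_j$ single-peaked at $\sigma_j$.*

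**Proof of Lemma 5.** Assumption 1 holds because each $P_j(q)/q$ is strictly decreasing.

Each $P_j'$ is positive on $(0,\alpha)$ and negative on $(\sigma_j,1)$. By (a), the same is true of $L_j'$ almost everywhere. On $(\alpha,\sigma_j)$,

$$L_j'\ge(1-\epsilon)\lambda d_j-\epsilon\max|P_j'|>0$$

for small $\epsilon$. So $L_j$ is single-peaked at $\sigma_j$.

Let $1\le k\le K$. By the preceding paragraph, both $G_k$ and $R-G_k$ have positive slope on $(0,\alpha)$. The tier $G_k$ is strictly concave on $[\alpha,1]$ by (b), and has negative slope on $(\beta,1)$. The function $R-G_k$ is strictly concave on $[\alpha,\sigma_k]$ by (b), and has negative slope on $(\sigma_k,1)$. Both are therefore single-peaked, with peaks in $[\alpha,\beta]$. The extremes are attained, since $G_K=L_K$ peaks at $\beta$ and $R-G_1=L_0$ peaks at $\alpha$. **Q.E.D.**

**Proof of Theorem 1(ii).** Let $z$ be interior to $\Delta$. By Lemma 4, we can fix a grid for which $z$ is interior to the triangle spanned by the three outcomes. Let $z_P$ be the outcome (3) of $P$.

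For small $\epsilon$, the point $(z-\epsilon z_P)/(1-\epsilon)$ is a convex combination of the three outcomes, with weights bounded away from zero as $\epsilon\to0$. Use these weights in Lemma 5. By linearity, cutoff pricing in the resulting market yields $z$. By Lemma 3, this is the unique optimal outcome. **Q.E.D.**

I now turn to concave profits. Let

$$H(q)=R(q)+(1-q)R'(q),\qquad J(q)=R(q)-qR'(q),$$

so that $H-J=R'$. Suppose that $g$ and $R-g$ are both concave and nonnegative. Tangent lines lie above concave functions, so $qg'\le g$ and $(1-q)(g'-R')\le R-g$. Adding the two inequalities gives

$$g'\le H\quad\text{almost everywhere.}\tag{5}$$

**Proof of Theorem 2(i).** On $(\alpha,q^*)$ we have $H=R'+J\le R'+\pi_0$. On $(q^*,\beta)$ we have $H\le R\le\pi_0$. By (2) and (5),

$$\pi\le R(\alpha)+\int_\alpha^{q^*}R'+(\beta-\alpha)\pi_0=(1+\beta-\alpha)\pi_0.$$

For sharpness, take the ladder

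$$L_0=\min\Big\{\frac{(1-\alpha)q}{\alpha},\,1-q\Big\}+\epsilon T_\alpha,\qquad L_1=\min\Big\{q,\,\frac{\beta(1-q)}{1-\beta}\Big\}+\epsilon T_\beta.$$

The layers are strictly concave and peak at $\alpha$ and $\beta$, so the assumptions hold with the required volumes. At $\epsilon=0$ their sum is $\min\{q/\alpha,\,1,\,(1-q)/(1-\beta)\}$, so $\pi_0\to1$ as $\epsilon\to0$. Cutoff pricing earns $L_0(\alpha)+L_1(\beta)\ge1-\alpha+\beta$. **Q.E.D.**

**Proof of Theorem 2(ii).** Let $\mu$ be the integrand in $\overline\pi$. Every $R-R_b$ is nondecreasing up to $\alpha$, and every $R_b$ is nonincreasing from $\beta$. By concavity, for almost every $q\in(\alpha,\beta)$,

$$R_b'(q)\le R_b'(\alpha-)\le R'(\alpha),\qquad (R-R_b)'(q)\ge(R-R_b)'(\beta+)\ge R'(\beta).$$

With (5), this gives $R_b'\le\mu$. Hence $\pi\le\overline\pi$ by (2).

For the converse, note that $H$ decreases strictly to $H(1)=R(1)\ge0$ and that $J$ increases strictly from $J(0)=0$. For $s\in[0,1]$, define

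$$A_s(q)=\begin{cases}qH(s),&q\le s,\\ R(q)-(1-q)J(s),&q\ge s.\end{cases}\tag{6}$$

This function is continuously differentiable and agrees with $R$ at $0$ and $1$. Its second derivative is $0$ below $s$ and $R''$ above $s$. Consequently $A_0=R$, and both $A_s$ and $A_s-A_t$ are concave and nonnegative for $s\le t$.

Let $c\in(\alpha,\beta)$ solve $R'(c)=R'(\alpha)+R'(\beta)$. The first term in $\mu$ is below the third exactly when $q<c$. Also $H(c)-R'(\alpha)=J(c)+R'(\beta)$. Call this number $\kappa$.

*Case 1: $\kappa\ge0$.* By monotonicity of $H$ and $J$, we have $\mu=R'(\alpha)$ on $[\alpha,c]$ and $\mu=R'-R'(\beta)$ on $[c,\beta]$. Since $H(\beta)=J(\beta)+R'(\beta)>\kappa$, the number $\theta=\kappa/H(\beta)$ lies in $[0,1)$. Set

$$L_0=(R-A_c)+\theta A_\beta,\qquad L_1=(A_c-A_\beta)+(1-\theta)A_\beta.$$

Both layers are concave and nonnegative, and $L_1'=A_c'-\kappa=\mu$ on $[\alpha,\beta]$. By (3), the cutoffs $\alpha$ and $\beta$ earn $\overline\pi$.

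*Case 2: $\kappa<0$.* Since $H(\alpha)>R'(\alpha)$ and $J(\beta)>-R'(\beta)$, there are $a\in(\alpha,c)$ and $d\in(c,\beta)$ with $H(a)=R'(\alpha)$ and $J(d)=-R'(\beta)$. Then $\mu$ equals $R'(\alpha)$ on $[\alpha,a]$, equals $H$ on $[a,d]$, and equals $R'-R'(\beta)$ on $[d,\beta]$.

Take $a=s_1<\dots<s_K=d$, tiers $G_k=A_{s_k}$ for $1\le k\le K$, and cutoffs $\alpha,s_1,\dots,s_{K-1},\beta$. The integrand in the profit formula (3) equals $\mu$ on $(\alpha,a)$ and on $(d,\beta)$, and equals $H(s_k)$ on $(s_{k-1},s_k)$. Profit thus converges to $\overline\pi$ as the mesh tends to zero.

It remains to enforce strictness. In both cases the layers are concave and satisfy

$$L_j'(\alpha)\ge0\ge L_j'(\beta),\qquad L_0'(\alpha)=0=L_K'(\beta).\tag{7}$$

Insert a zero middle layer if necessary, so that $K\ge2$. Let $P_0=\delta T_\alpha$ and $P_K=\delta T_\beta$, and divide $R-P_0-P_K$ equally among the middle layers. For small $\delta$, all $P_j$ are nonnegative, strictly concave, and satisfy (7). The same is then true of $(1-\epsilon)L_j+\epsilon P_j$. This market satisfies Assumptions 1–3 and has data $(v,\alpha,\beta)$. At the same cutoffs, its profit converges to that of $L$ as $\epsilon\to0$. **Q.E.D.**

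## 5 Discussion

### 5.1 Discussion of the Assumptions

**Monotonicity and quasi-concavity.** These are Ghili's two assumptions written in terms of ranks. I have added Lipschitz continuity and the requirement that positive profit curves have nonzero slope almost everywhere, and I have set costs to zero. No single-crossing condition is imposed between intermediate bundles. Assumption 3 is a substantive strengthening: it asks that the value of each bundle, and of each upgrade to the grand bundle, be regular in Myerson's sense.

**Selling procedures.** Ghili's seller posts a deterministic menu, and consumers may combine items from it. Both theorems hold in that model too. The profit bounds cover all mechanisms, and the constructions use nested menus, from which combining is pointless. For Lemma 2, first list each purchased combination as a single item. Adding a nonnegative constant to every price does not then make combining attractive, and neither does adding the grand bundle at a nonnegative price.

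### 5.2 Interpretation of the Results

**The number of products.** Theorem 1(ii) lets $n$ be large. For fixed $n$, the worst case for pure bundling is also explicit.

**Proposition 1.** *Let $n\ge2$ and $M=2^n-2$. Under Assumptions 1 and 2, every mechanism satisfies*

$$\frac{\pi}{\pi_0}\le1+M\Big(1-(\alpha/\beta)^{1/M}\Big)\le1+\ln\frac{\beta}{\alpha}.$$

*For all $0<\alpha<\beta<1$, the first bound is sharp for each $n$ when consumers choose one menu item. The second is sharp as $n$ varies, whether or not they may combine items.*

**Proof of Proposition 1.** Divide the part of $(\alpha,\beta)$ where $\max_bR_b'>0$ into measurable sets $E_b$ on which $b$ attains the maximum. Up to a null set, $E_b\subseteq(\alpha,D^*(b))$. The grand bundle contributes $R(\alpha)+\int_{E_{\bar b}}R'\le\pi_0$ to (2).

For any other nonempty $b$, let

$$\ell_b=\int_{E_b}\frac{dq}{q},\qquad h(q)=\int_{E_b\cap(q,1)}\frac{R_b'}{R_b}.$$

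On $[\alpha,D^*(b)]$, the curve $R_b$ increases to a value of at most $\pi_0$, so $R_b\le\pi_0e^{-h}$ there. Monotonicity of $v_b$ gives $R_b'/R_b\le1/q$, so $h(\alpha)\le\ell_b$. Therefore

$$\int_{E_b}R_b'=\int_\alpha^\beta R_b\,(-h')\le\pi_0\big(1-e^{-h(\alpha)}\big)\le\pi_0\big(1-e^{-\ell_b}\big).$$

There are $M$ such bundles, and $\sum_b\ell_b\le\ln(\beta/\alpha)$. Jensen's inequality gives the first bound, and $1-e^{-x}\le x$ gives the second.

For sharpness, take the grid $\sigma_k=\alpha(\beta/\alpha)^{k/K}$ with $K\ge2$. For small $\eta>0$, choose a regular demand curve with $R(q)=1-\eta(q-\sigma_1)^2$ on $[\alpha,\beta]$. An extension with $R(0)=R(1)=0$ exists because the tangents at $\alpha$ and $\beta$ are positive on $[0,1]$. Condition (4) holds, $q^*=\sigma_1$, and $\pi_0=1$. Apply Lemma 5 with all weight on the first ladder. As $\epsilon$ and then $\eta$ tend to zero, profit converges to $1+K(1-(\alpha/\beta)^{1/K})$. Letting $K\to\infty$ proves that the second bound is sharp.

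For the first bound, take $K=M$. List the $M+1$ nonempty bundles of $n$ products in order of size, and give them the curves $G_M,\dots,G_0$. Values remain nondecreasing in the bundle. The set of available curves is unchanged, and so are the data and the optimal profit. **Q.E.D.**

**Narrow failures of the test.** Fix a regular demand curve and let $\beta\downarrow q^*$ and $\alpha\downarrow0$. The largest profit in $\Delta$ tends to $\int_0^{q^*}v$, the entire surplus created by pure bundling. So the fact that no bundle outsells the grand bundle by much does not make pure bundling nearly optimal. The upgrade volumes must be measured too. Under Assumption 3, in contrast, the third term in $\overline\pi$ gives $\pi\le R(\beta)-\beta R'(\beta)$ for every $\alpha$, and this bound tends to $\pi_0$.

**Parametric example.** Let $v(q)=1-q$. Pure bundling serves half of the market, earns $0.25$, and leaves consumers $0.125$. Suppose $\alpha=0.4$ and $\beta=0.6$. The vertices of $\Delta$ are $(0.34,0.08)$, $(0.25,0.17)$ and $(0.25,0.08)$. Optimal bundling can thus raise profit by up to 36%, and can move consumer surplus by up to 36% in either direction. Under concavity the ceiling is $\overline\pi=0.27$, a gain of 8%.

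### 5.3 Implications for Auctions

Suppose the seller has one unit of each product and faces $N\ge1$ buyers with independent uniform ranks. Let $V_{N+1}$ be the revenue of a second-price auction for the grand bundle, without a reserve, among $N+1$ such buyers.

**Proposition 2.** *Suppose Assumptions 1–3 hold, and that $R-\sum_{i=1}^NR_{b_i}$ is concave and nonnegative for all pairwise disjoint $b_1,\dots,b_N$. Then every Bayesian incentive compatible, interim individually rational mechanism earns at most $V_{N+1}$. For each regular $v$, the supremum of revenue over such markets with demand curve $v$ equals $V_{N+1}$.*

For $N=1$ the added condition holds automatically.

**Proof of Proposition 2.** Let $b_i$ be the bundle allocated to buyer $i$, and let $r=\min_iq_i$. Apply Lemma 1 to each buyer's interim mechanism. Then use concavity of each $R_b$, and (5) with $g=\sum_iR_{b_i}$. Revenue is at most

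$$\mathbb E\sum_iR_{b_i}'(q_i)\le\mathbb E\sum_iR_{b_i}'(r)\le\mathbb E\,H(r).$$

Integration by parts gives

$$\mathbb E\,H(r)=\int_0^1N(1-q)^{N-1}H(q)\,dq=\int_0^1(N+1)N\,q(1-q)^{N-1}v(q)\,dq.$$

The weight on $v$ is the density of the second lowest of $N+1$ ranks, so this equals $V_{N+1}$.

For the converse, take $0=s_0<\dots<s_K=1$ and the tiers $G_k=A_{s_k}$ from (6). Give layer $j$ to the buyer with the lowest rank whenever $r\le s_j$. Charge her the value of that layer at the highest rank with which she would still have won it. She always receives a tier, truthful reporting is a dominant strategy, and rank $1$ has zero utility.

When $r\in(s_{k-1},s_k)$, the winner's marginal revenue is $G_k'(r)=H(s_k)$. By (1), revenue converges to $\mathbb E\,H(r)$ as the mesh tends to zero. Replacing $L_j$ by $(1-\epsilon)L_j+\epsilon R/(K+1)$ secures Assumptions 1–3 and changes revenue by $O(\epsilon)$. The added condition holds because at most one of any family of disjoint bundles contains the base product. **Q.E.D.**

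Bulow and Klemperer show that an extra bidder is worth at least as much as an optimal reserve price. Proposition 2 identifies the slack in their inequality. For each regular demand curve, it is exactly the supremum of what the seller could gain by dividing the object into versions, subject to concave profits.

## 6 Conclusion

With zero costs, monotone values and single-peaked profits, two sales volumes bound what the seller and consumers can gain or lose by departing from pure bundling. For regular demand and $0<\alpha<q^*<\beta<1$ the bounds are exact, and under concavity the proportional profit gain is at most $\beta-\alpha$. I leave two questions open: which part of the triangle is attainable when demand for the grand bundle is not regular, and which levels of consumer surplus are attainable under concavity when bundles are not nested.

## References

Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. *American Economic Review* 105(3), 921–957.

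Bergemann, D., F. Castro and G. Weintraub (2022). Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior* 131. arXiv:1912.05164.

Bulow, J. and P. Klemperer (1996). Auctions versus negotiations. *American Economic Review* 86(1), 180–194.

Deneckere, R. and R. P. McAfee (1996). Damaged goods. *Journal of Economics & Management Strategy* 5(2), 149–174.

Ghili, S. (2021). A characterization for optimal bundling of products with non-additive values. arXiv:2101.11532. Published in *American Economic Review: Insights* (2023).

Haghpanah, N. and J. Hartline (2021). When is pure bundling optimal? *Review of Economic Studies* 88(3), 1127–1156.

Huang, Y. (2026). A Bulow–Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973.

Johnson, J. and D. Myatt (2003). Multiproduct quality competition: Fighting brands and product line pruning. *American Economic Review* 93(3), 748–774.

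Malueg, D. and C. Snyder (2006). Bounding the relative profitability of price discrimination. *International Journal of Industrial Organization* 24(5), 995–1011.

McAfee, R. P. (2007). Pricing damaged goods. *Economics: The Open-Access, Open-Assessment E-Journal* 1, 2007-1.

Munagala, K., Y. Shen and R. Xu (2024). The limits of interval-regulated price discrimination. Preprint.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6(1), 58–73.

Thereze, J. and U. Vaidya (2026). Price discrimination and revealed consumer welfare. arXiv:2610.10172.

Yang, F. (2023). The simple economics of optimal bundling. arXiv:2212.12623. Published as "Nested bundling," *American Economic Review* (2025).

Yang, F. (2026). Screening frontiers. arXiv:2602.20087.
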